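# Global Convergence of Overparametrized Q-Learning with Reward Warm-Up: A Homotopy Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online Q-learning with a Polyak-averaged target network on finite Markov decision processes, with one change: the reward is scaled linearly from zero to its full size during a warm-up period. The Q-function is any smooth network with a linear output layer, zero initial output, and an initial Jacobian whose rank equals the number of state-action pairs. For every discount factor, every i.i.d. sampling distribution with full support, and almost every reward, we prove convergence to the optimal Q-function with high probability, provided that the warm-up is long enough and the stepsizes are correspondingly small. All layers are trained, and the depth and the scale of the initialization are arbitrary, so the result holds outside the kernel regime. The proof rests on the fact that the critical values of the network form a null cone, while the warm-up moves the solution along a ray. We also identify the limiting parameters, give a polynomial sample bound for every reward when auxiliary outputs are added to a fixed-depth network, and prove an approximate version for ReLU networks with periodic target updates.

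## 1 Introduction

Deep Q-learning (Mnih et al., 2015) fits an online network to Bellman targets computed by a second, slowly updated network. Yang et al. (2019) interpret this scheme as bilevel optimization, in which the online network solves a regression problem on a fast timescale and the target network averages its parameters on a slow one. Their convergence statement concerns local minimizers of the regression loss, and it assumes that these minimizers are nondegenerate and that the iterates are bounded. It does not say whether the algorithm finds the optimal value function $Q^*$.

There are three obstacles to such a guarantee. The regression problem can have spurious local minima. Averaging parameters differs from averaging functions, so the target network need not perform value iteration. Finally, the parameters can escape to infinity. Kernel analyses avoid these obstacles by keeping the network close to its linearization, which prevents it from learning features.

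We show that, for overparametrized networks on finite problems, all three obstacles are removed by switching the reward on slowly. The two-timescale algorithm then solves the Bellman equation at a small scale, where the network is nearly linear, and carries this solution to full scale. The features may change drastically along the way. Nevertheless, for almost every reward the Jacobian cannot lose rank.

We make three contributions.

1. We prove high-probability convergence to $Q^*$ for almost every reward and every sufficiently long warm-up (Theorem 4.2). The network is smooth, has a linear output layer, and starts with zero output and a Jacobian of full row rank. We need no projection, no boundedness assumption, and no condition relating the sampling distribution to the discount factor.
2. We identify the parameters obtained in the limit of a long warm-up (Theorem 4.3). For homogeneous networks with vanishing initialization, they approach stationary points of the minimum-norm representation problem for $Q^*$, and the tangent kernel changes by an unbounded factor.
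3. For fixed-depth networks with a wide last hidden layer and auxiliary outputs, we cover every reward, with a sample size polynomial in the problem parameters and the initial conditioning (Theorem 4.4). For ReLU networks with periodic target updates, we obtain any prescribed accuracy for almost every reward (Theorem 4.5).

The network must have at least as many parameters as there are state-action pairs, and we make no claim about generalization to unseen states. Outside Theorem 4.4, the required length of the warm-up is finite but not explicit.

**Related Work.** Target networks are known to stabilize linear Q-learning when combined with regularization or truncation (Zhang et al., 2021; Chen et al., 2023). Che et al. (2024) combine them with overparametrized linear features, and Lee (2026) studies periodic and soft updates in the linear case. For nonlinear models, Fellows et al. (2023) assume conditioning properties, and the main analysis of Fan et al. (2020) assumes that each regression is solved globally. Chen et al. (2023) single out this inner problem as the obstacle to a theory of deep Q-networks.

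The closest global results for online neural Q-learning are those of Cai et al. (2019), Xu & Gu (2020) and Ke et al. (2024). They work near the initialization and impose a regularity condition on the exploration policy. Zhang et al. (2020) treat two-layer mean-field networks under a condition of the same type. Settai et al. (2026) and Li et al. (2026) study mean-field dynamics and feature evolution in temporal-difference learning. To our knowledge, convergence to $Q^*$ has not been shown before for an online first-order method that trains all layers of a finite deep network outside the kernel regime.

Our argument uses several existing ideas. Following a generic path by means of Sard's theorem is the probability-one homotopy method of Chow et al. (1978). Cooper (2021) applies Sard's theorem to the interpolating set of a network, and Madden & Thrampoulidis (2024) use scaling of the output layer to turn a rank condition into surjectivity. The start of our trajectory is lazy training (Chizat et al., 2019). Its limiting dynamics is a Gauss–Newton flow, for which loss of rank is the main difficulty (Arbel et al., 2023). The norm-minimizing dynamics in Theorem 4.3(iii) also arise from weight decay in work on grokking (Lyu et al., 2024; Boursier et al., 2025). The auxiliary outputs resemble the regularizer of Lyle et al. (2022). What we add is that the network and the Bellman equation share a scaling symmetry, and that this symmetry excludes both loss of rank and escape to infinity.

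## 2 Notation and Background

We write $\|\cdot\|$ for the Euclidean or operator norm. For a matrix $J$ with $n$ rows, let $\sigma_{\min}(J)=\min_{\|w\|=1}\|J^\top w\|$. If this is positive, let $J^+=J^\top(JJ^\top)^{-1}$. Then $J^+J$ is the orthogonal projection onto the row space of $J$.

Consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,P,R,\gamma)$ with $n=|\mathcal S||\mathcal A|<\infty$ and $\gamma\in[0,1)$. We identify functions on $\mathcal S\times\mathcal A$ with vectors in $\mathbb R^n$. The kernel $P$ may have mass less than one. The missing mass ends the episode and has continuation value zero. For $\lambda\ge0$, define

$$(\mathcal T_\lambda Q)(s,a)=\lambda R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}Q(s',a').$$

This operator is a $\gamma$-contraction in $\|\cdot\|_\infty$, and $Q^*$ is the fixed point of $\mathcal T_1$. Since the maximum is positively homogeneous,

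$$\mathcal T_\lambda(\lambda Q^*)=\lambda Q^*. \tag{2.1}$$

Moreover, $R=Q^*-\mathcal T_0Q^*$ is a Lipschitz function of $Q^*$, and $\|R\|_\infty\le2\|Q^*\|_\infty$.

As in Yang et al. (2019), state-action pairs are drawn independently from a distribution $\rho$. We assume throughout that $\rho_{\min}=\min_{s,a}\rho(s,a)>0$, and we write $D=\operatorname{diag}(\rho)$ and $\|e\|_\rho^2=e^\top De$.

A network with a linear output layer is a map

$$Q_\theta=\Phi(u)\,v\in\mathbb R^n,\qquad\theta=(u,v)\in\mathbb R^d,$$

where $u$ collects all hidden weights and $\Phi(u)\in\mathbb R^{n\times m}$ is the feature matrix. When this map is differentiable, we denote its Jacobian by $J(\theta)\in\mathbb R^{n\times d}$ and its set of critical values by

$$\Sigma=\{Q_\theta:\operatorname{rank}J(\theta)<n\}.$$

## 3 Q-Learning as Path Following

Given target parameters $\omega$, the lower level problem is to minimize $\frac12\|Q_\theta-\mathcal T_\lambda Q_\omega\|_\rho^2$. Its gradient is

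$$h_\lambda(\theta,\omega)=J(\theta)^\top D\,(Q_\theta-\mathcal T_\lambda Q_\omega). \tag{3.1}$$

Thus gradient descent can stall at a nonzero residual only when $Q_\theta\in\Sigma$. By Sard's theorem, $\Sigma$ has measure zero. This alone is of little use, because $\Sigma$ can contain hypersurfaces that a generic path crosses.

However, replacing $v$ by $\lambda v$, with $\lambda>0$, multiplies the output by $\lambda$ and preserves the rank of the Jacobian. Hence $\Sigma$ is a cone, and

$$Q^*\notin\Sigma\quad\Longrightarrow\quad\lambda Q^*\notin\Sigma\ \text{ for all }\lambda>0. \tag{3.2}$$

By (2.1), this ray consists of the optimal value functions for the rewards $\lambda R$. An algorithm can therefore follow it without knowing $Q^*$.

The same symmetry controls the parameters, through the identity

$$J(\theta)\,(0,v)=Q_\theta. \tag{3.3}$$

If $Q_\theta=\lambda Q^*$, the velocity $(0,v/\lambda)$ moves the output along the ray. Gradient descent selects the smallest velocity that does so, and consequently the parameters grow at most linearly in $\lambda$.

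### 3.1 Averaged Target Updates

A single integer $N$ sets both the stepsizes and the length of the warm-up.

**Assumption 3.1.** For fixed exponents $2/3<b<c<1$,

$$\beta_t=(t+N)^{-b},\qquad\alpha_t=(t+N)^{-c},\qquad\lambda_t=\min\{t/N,1\}.$$

We also fix $p\in(1-c,\ 3b/2-c)$ and put $\nu=3b/2-c-p>0$.

---

**Algorithm 1** Online Q-learning with reward warm-up.

1. **Input:** $\theta_0=\omega_0$ and $N$.
2. **For** $t=0,1,2,\ldots$, sample $(s_t,a_t)\sim\rho$ and the next state $s_t'$, and set

$$\delta_t=Q_{\theta_t}(s_t,a_t)-\lambda_tR(s_t,a_t)-\gamma\max_aQ_{\omega_t}(s_t',a),$$

$$\theta_{t+1}=\theta_t-\beta_t\delta_t\nabla_\theta Q_{\theta_t}(s_t,a_t),\qquad\omega_{t+1}=(1-\alpha_t)\omega_t+\alpha_t\theta_t.$$

---

From step $N$ on, this is the algorithm of Yang et al. (2019) without its projection.

### 3.2 Periodic Target Updates

For ReLU networks we use the periodic updates of Mnih et al. (2015), with gradients computed by backpropagation.

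---

**Algorithm 2** Periodic Q-learning with reward warm-up.

1. **Input:** $\theta=\theta_0$, an integer $K$, and numbers $\Lambda,\beta>0$.
2. **For** $k=1,\ldots,K$, set $\omega=\theta$. Then perform $\lceil\Lambda/\beta\rceil$ of the $\theta$-updates in Algorithm 1, with stepsize $\beta$, reward scale $k/K$, and $\omega$ held fixed.

---

## 4 Main Results

**Assumption 4.1.** The network $Q_\theta=\Phi(u)v$ satisfies the following conditions.

(i). The map $\Phi$ is either $C^\infty$, or semialgebraic with a locally Lipschitz derivative.

(ii). We have $Q_{\theta_0}=0$ and $\operatorname{rank}J(\theta_0)=n$.

Condition (i) covers tanh, softplus and GELU networks of any depth, including those with residual connections, attention and regularized layer normalization. It also covers feedforward squared-ReLU networks.

Condition (ii) holds if $v_0=0$ and $\Phi(u_0)$ has rank $n$. This is true for almost every $u_0$ in a fully connected network with biases, distinct inputs, an analytic nonpolynomial activation, and $m\ge n$ (see §B). More generally, it costs at most a factor of two in size. A network that represents $Q^*$ for a set of rewards of positive measure has rank $n$ at some $(u,v)$, by Sard's theorem. The sum of two copies of it, initialized at $(u,v)$ and $(u,-v)$, satisfies (ii).

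**Theorem 4.2.** Let Assumptions 3.1 and 4.1 hold. For every $P$ and $\gamma$, we have $Q^*\notin\Sigma$ for Lebesgue-almost every $R$.

Moreover, let $\mathcal K\subset\mathbb R^n\setminus\Sigma$ be compact. There are $N_0$ and $C$, depending only on the network, $\theta_0$, $\mathcal K$, $\gamma$, $\rho_{\min}$ and the exponents, with the following property. If $Q^*\in\mathcal K$ and $N\ge N_0$, then with probability at least $1-\exp(-N^\nu)$, the iterates $\theta_t$ and $\omega_t$ of Algorithm 1 converge to a common limit $\theta_\infty$ with $Q_{\theta_\infty}=Q^*$, and

$$\|Q_{\theta_t}-\lambda_tQ^*\|_\infty\le CN^{c+p-1}(t+N)^{-p}\qquad\text{for all }t\ge0. \tag{4.1}$$

Taking $b$ and $c$ close to one makes $p$ arbitrarily close to $1/2$. An exceptional reward can be made admissible by an arbitrarily small random perturbation with a density. When every episode lasts one step, the theorem is a statement about supervised learning: stochastic gradient descent with slowly scaled labels interpolates almost every label vector.

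We next describe the limit. Consider the Gauss–Newton path

$$\vartheta'(\lambda)=J(\vartheta(\lambda))^+Q^*,\qquad\vartheta(0)=\theta_0, \tag{4.2}$$

which depends on the MDP only through $Q^*$.

**Theorem 4.3.** Let Assumptions 3.1 and 4.1 hold, and let $Q^*\notin\Sigma$. Then (4.2) has a unique solution on $[0,\infty)$. Write $\theta^*=(u^*,v^*)=\vartheta(1)$.

(i). On the event of Theorem 4.2, $\|\theta_\infty-\theta^*\|$ is bounded by a deterministic quantity that tends to zero as $N\to\infty$.

(ii). If $v_0=0$, then $\|v^*\|^2+4\|u^*-u_0\|^2\le\|\Phi(u_0)^+Q^*\|^2$.

(iii). Suppose that $Q_\theta$ is positively homogeneous of degree $q>1$ in $\theta$. Let $\theta^*(\eta)$ be the endpoint obtained from the initialization $\eta\theta_0$. As $\eta\downarrow0$, these endpoints stay bounded, and every limit point is a KKT point of

$$\min\|\theta\|^2\quad\text{subject to}\quad Q_\theta=Q^*.$$

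By (ii), whenever the hidden weights change, the new features represent $Q^*$ with smaller output weights than the initial features can. In (iii), the initial kernel $JJ^\top$ is of order $\eta^{2q-2}$, whereas the final kernel stays bounded away from singularity. Thus Theorem 4.2 applies arbitrarily far from the kernel regime, with $N_0$ depending on $\eta$.

To make $N_0$ explicit, we add $m$ linear outputs that predict the initial features. Formally, replace $\mathcal S$ by $\mathcal S\times\{0,\ldots,m\}$. Copy $0$ is the original MDP. In copy $j\ge1$, episodes last one step and the reward is the $j$-th column of $\Phi(u_0)$. The value on copy $j$ is $\Phi(u)v^{(j)}$, and $j$ is sampled uniformly and independently.

**Theorem 4.4.** Consider a fully connected network of fixed depth, with inputs in the unit ball and a fixed $C^2$ activation whose first two derivatives are bounded. Suppose that $\sigma_0=\sigma_{\min}(\Phi(u_0))>0$ and that all output weights start at zero. Under Assumption 3.1, the convergence statement of Theorem 4.2 and the bound (4.1) hold on the enlarged MDP for **every** reward $R$. Here $N_0$ and $C$ are bounded by polynomials in

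$$n,\quad d,\quad\|u_0\|,\quad1/\sigma_0,\quad\|R\|_\infty,\quad1/(1-\gamma),\quad1/\rho_{\min}.$$

In particular, accuracy $\varepsilon$ is reached with probability $1-\delta$ after a number of samples polynomial in these quantities, $1/\varepsilon$ and $\log(1/\delta)$.

Finally, consider a ReLU network, by which we mean that $\Phi$ is a finite composition of polynomial maps and ReLU units. Let $\mathcal J(\theta)$ be the convex hull of the Jacobians returned by backpropagation when each ReLU with zero input is assigned any slope in $[0,1]$.

**Theorem 4.5.** Suppose that $Q_{\theta_0}=0$ and that every matrix in $\mathcal J(\theta_0)$ has rank $n$. For every $P$ and $\gamma$ and almost every $R$, there are $C$, $K_0$ and $\Lambda_0$ such that, for all $K\ge K_0$ and $\Lambda\ge\Lambda_0$, the output $\theta$ of Algorithm 2 satisfies

$$\lim_{\beta\to0}\mathbb P\big(\|Q_\theta-Q^*\|_\infty\le C/K\big)=1.$$

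The hypothesis again holds when $v_0=0$ and $\Phi(u_0)$ has rank $n$.

## 5 An Example Without Warm-Up

Small stepsizes alone do not give Theorem 4.2, because learning one value can switch off a feature needed for another. Take two states, one action, one-step episodes and uniform $\rho$, so that $Q^*=R$. Let

$$Q_\theta=\big(uv_1,\ \psi(u)v_2\big),\qquad(u,v_1,v_2)_0=(1,0,0),$$

where $\psi$ is smooth, $\psi(1)=1$, and $\psi=0$ on $[2,\infty)$. Assumption 4.1 holds, and Theorem 4.2 applies whenever $R_1R_2\ne0$.

**Proposition 5.1.** Run Algorithm 1 with the same stepsizes but with $\lambda_t\equiv1$. For every $R$ in a neighborhood of $(12,0)$, the second output is eventually zero with probability tending to one as $N\to\infty$. Hence the algorithm fails on an open set of rewards.

*Proof.* For $R=(12,0)$, the gradient flow keeps $v_2=0$ and $u^2-v_1^2=1$, while $uv_1\to12$. Put $e=uv_1-R_1$ and $\varrho^2=u^2+v_1^2$. At some finite time we have $u>3$, $\varrho<5$ and $|e|<0.1$. By continuity and finite-horizon ODE approximation, the algorithm reaches this region for all nearby $R$, with probability tending to one.

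While $u\ge2$, samples of the second state leave $\theta$ unchanged. A sample of the first state replaces $e$ by $e'=e(1-\beta_t\varrho^2+\beta_t^2euv_1)$. For large $N$ and $2\le\varrho\le6$, this gives $|e'|\le(1-\beta_t\varrho^2/2)|e|$, so the step has length $\beta_t\varrho|e|\le|e|-|e'|$. The total remaining movement is below $0.1$. Thus $u>2$ forever. $\square$

## 6 Conclusion

For overparametrized networks on finite MDPs, a reward warm-up turns two-timescale Q-learning into a continuation method whose path is regular for almost every reward. This gives convergence to $Q^*$ while the features are learned. It remains open to bound the warm-up polynomially without auxiliary outputs, and to treat averaged targets for ReLU networks.

## A Proofs of the Main Results

Throughout, we write $y=Q^*$ and fix $Y\ge\max\{1,\|y\|\}$.

### A.1 A Tracking Estimate

In this subsection we assume only that $J$ is locally Lipschitz and that Assumptions 3.1 and 4.1(ii) hold. Let $\sigma_0=\sigma_{\min}(J(\theta_0))$. Choose $r\in(0,1]$ such that $\sigma_{\min}(J)\ge\sigma_0/2$ on the closed ball $B(\theta_0,r)$, and set

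$$\lambda_*=\min\Big\{\frac12,\frac{r\sigma_0}{8Y}\Big\},\qquad M=\frac{\|\theta_0\|+2}{\lambda_*}.$$

Let $L\ge1$ bound $\|Q_\theta\|$, $\|J(\theta)\|$ and the Lipschitz constant of $J$ on $B(0,M+1)$. For $\sigma\in(0,1]$, define

$$\mathcal G_\sigma=B(\theta_0,r)\cup\big\{\theta:\|\theta\|\le M,\ \|Q_\theta-\lambda y\|\le\sigma\text{ for some }\lambda\in[\lambda_*,1]\big\}.$$

**Proposition A.1.** Suppose that

$$\sigma_{\min}(J(\theta))\ge\sigma\qquad\text{for all }\theta\in\mathcal G_\sigma. \tag{A.1}$$

Then the convergence statement of Theorem 4.2 and the bound (4.1) hold, with $N_0$ and $C$ polynomial in

$$\Gamma=\max\{n,d,Y,L,1/r,1/\sigma,1/\rho_{\min},1/(1-\gamma)\}.$$

*Proof.* The letter $C$ denotes quantities bounded by a polynomial in $\Gamma$. We write $o(1)$ for a scalar or vector of norm at most $CN^{-\iota}$, uniformly in $t$, where $\iota=\min\{c-b,1-c,c+p-1\}>0$. Each such term is smaller than any given inverse polynomial in $\Gamma$ once $N$ exceeds a polynomial in $\Gamma$.

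Put $\tau=t+N$ and

$$\kappa_t=\alpha_t/\beta_t,\qquad\epsilon_t=N^{c+p-1}\tau^{-p},\qquad\zeta_t=\tau^{\nu-b/2},\qquad\Delta_t=\lambda_{t+1}-\lambda_t.$$

The quantities $\beta_t$, $\kappa_t$, $\epsilon_t$ and $1/(\tau\alpha_t)$ are $o(1)$. Direct calculation gives

$$\zeta_t=N^{1-c-p}\kappa_t\epsilon_t,\qquad\Delta_t\le4\alpha_t\epsilon_t,\qquad\sum_{t\ge0}\alpha_t\epsilon_t\le1+\frac1{c+p-1}. \tag{A.2}$$

For each of the sequences $\beta_t$, $\epsilon_t$ and $\kappa_t\epsilon_t$, the ratio of the term at $t+1$ to the term at $t$ is at least $1-1/\tau$.

**Step 1. Removing the noise.** Let

$$\xi_t=\delta_t\nabla_\theta Q_{\theta_t}(s_t,a_t)-h_{\lambda_t}(\theta_t,\omega_t)$$

if $\theta_t,\omega_t\in B(0,M+1)$, and let $\xi_t=0$ otherwise. This is a martingale difference sequence bounded by $C$. Define

$$z_0=0,\qquad z_{t+1}=(1-\beta_t)z_t+\beta_t\xi_t.$$

Then $z_t$ is a deterministic linear combination of the $\xi_k$. The sum $V_t$ of its squared coefficients satisfies $V_{t+1}=(1-\beta_t)^2V_t+\beta_t^2$. If $V_t\le\beta_t$, then $V_{t+1}\le\beta_t(1-\beta_t/2)\le\beta_{t+1}$. Hence $V_t\le\beta_t$ for all $t$. Azuma's inequality, applied to each coordinate, gives

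$$\mathbb P(\|z_t\|>\zeta_t)\le2d\exp(-\tau^{2\nu}/C).$$

For $N$ larger than a polynomial in $\Gamma$, these probabilities sum to at most $\exp(-N^\nu)$. The rest of the proof is deterministic, on the event that $\|z_t\|\le\zeta_t$ for all $t$.

Set $x_t=\theta_t+z_t$ and $J_t=J(x_t)$, and define

$$e_t=Q_{x_t}-\mathcal T_{\lambda_t}Q_{\omega_t},\qquad f_t=Q_{\omega_t}-\lambda_ty,\qquad g_t=Q_{x_t}-\lambda_ty.$$

Let $\mu=\rho_{\min}\sigma^2$ and

$$K_1=\frac{10Y}{1-\gamma},\qquad K_2=\frac{6K_1}\mu,\qquad K_3=2(LK_2+2).$$

We prove by induction that

$$\|f_t\|_\infty\le K_1\epsilon_t,\qquad\|e_t\|_\rho\le K_2\kappa_t\epsilon_t,\qquad\|x_t-\omega_t\|\le K_3\epsilon_t, \tag{A.3}$$

$$\|x_t\|\le M,\qquad\text{and}\quad x_t\in B(\theta_0,r)\text{ if }\lambda_t<\lambda_*. \tag{A.4}$$

Both statements hold at $t=0$. Assume that they hold up to time $t$.

By (2.1), $\|g_t\|_\infty\le\|e_t\|_\infty+\gamma\|f_t\|_\infty$, so (A.3) implies $\|g_t\|\le C\epsilon_t$. Thus $x_t\in\mathcal G_\sigma$. Also $\theta_t,\omega_t\in B(0,M+1)$, so the noise is not truncated and

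$$x_{t+1}=x_t-\beta_t\big[h_{\lambda_t}(\theta_t,\omega_t)+z_t\big].$$

On this ball, $h$ is $C$-Lipschitz in its first argument. Using (A.2), we obtain

$$x_{t+1}-x_t=-\beta_tJ_t^\top De_t+o(1)\alpha_t\epsilon_t,\qquad\|x_{t+1}-x_t\|\le(LK_2+1)\alpha_t\epsilon_t, \tag{A.5}$$

$$\omega_{t+1}-\omega_t=\alpha_t(x_t-\omega_t)+o(1)\alpha_t\epsilon_t. \tag{A.6}$$

In particular, $x_{t+1},\omega_{t+1}\in B(0,M+1)$.

**Step 2. Slower timescale.** By Taylor's formula, $J(\omega_t)(x_t-\omega_t)$ differs from $Q_{x_t}-Q_{\omega_t}$ by at most $LK_3^2\epsilon_t^2$. Also $e_t=o(1)\epsilon_t$. Therefore (A.6) gives

$$Q_{\omega_{t+1}}-Q_{\omega_t}=\alpha_t\big(\mathcal T_{\lambda_t}Q_{\omega_t}-Q_{\omega_t}\big)+o(1)\alpha_t\epsilon_t. \tag{A.7}$$

By contraction, (2.1) and the bound on $\Delta_t$,

$$\begin{aligned}\|f_{t+1}\|_\infty&\le[1-(1-\gamma)\alpha_t]K_1\epsilon_t+(4Y+1)\alpha_t\epsilon_t\\&\le[1-(1-\gamma)\alpha_t/2]K_1\epsilon_t\le K_1\epsilon_{t+1}.\end{aligned}$$

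Similarly, (A.5) and (A.6) give

$$\|x_{t+1}-\omega_{t+1}\|\le(1-\alpha_t)K_3\epsilon_t+(LK_2+2)\alpha_t\epsilon_t=(1-\alpha_t/2)K_3\epsilon_t\le K_3\epsilon_{t+1}.$$

**Step 3. Faster timescale.** By (A.7) and $\|R\|_\infty\le2Y$, the regression target moves by

$$\|\mathcal T_{\lambda_{t+1}}Q_{\omega_{t+1}}-\mathcal T_{\lambda_t}Q_{\omega_t}\|_\infty\le(2K_1+8Y+1)\alpha_t\epsilon_t.$$

By (A.5) and Taylor's formula,

$$Q_{x_{t+1}}-Q_{x_t}=-\beta_tJ_tJ_t^\top De_t+o(1)\alpha_t\epsilon_t.$$

The eigenvalues of $D^{1/2}J_tJ_t^\top D^{1/2}$ lie in $[\mu,L^2]$, and $\beta_tL^2\le1$. Since $8Y+2\le K_1$,

$$\begin{aligned}\|e_{t+1}\|_\rho&\le(1-\mu\beta_t)K_2\kappa_t\epsilon_t+3K_1\alpha_t\epsilon_t\\&=(1-\mu\beta_t/2)K_2\kappa_t\epsilon_t\le K_2\kappa_{t+1}\epsilon_{t+1}.\end{aligned}$$

This proves (A.3) at time $t+1$, and hence $g_{t+1}=o(1)$.

**Step 4. Boundedness.** For $k\le t$, the main term of (A.5) lies in the row space of $J_k$. Consequently,

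$$\begin{aligned}x_{k+1}-x_k&=J_k^+(Q_{x_{k+1}}-Q_{x_k})+o(1)\alpha_k\epsilon_k\\&=\Delta_kJ_k^+y+J_k^+(g_{k+1}-g_k)+o(1)\alpha_k\epsilon_k.\end{aligned}$$

By (A.1) and the formula for $J^+$, the map $\theta\mapsto J(\theta)^+$ is $C$-Lipschitz on $\mathcal G_\sigma$. Since $g_0=0$, summation by parts together with (A.2) and (A.5) yields

$$\sum_{k=0}^tJ_k^+(g_{k+1}-g_k)=J_t^+g_{t+1}-\sum_{k=1}^t(J_k^+-J_{k-1}^+)g_k=o(1).$$

The same calculation applies to every earlier partial sum. Therefore

$$x_j=\theta_0+\sum_{k<j}\Delta_kJ_k^+y+o(1)\qquad\text{for all }j\le t+1. \tag{A.8}$$

Put $S_j=\sum_{k<j}\Delta_k\|J_k^+y\|$ and $k_*=\lceil\lambda_*N\rceil$. For $j\le\min\{k_*,t+1\}$, the induction hypothesis gives

$$S_j\le(\lambda_*+1/N)\,2Y/\sigma_0\le r/2.$$

Together with (A.8), this proves (A.4) when $t+1\le k_*$.

Otherwise, let $X_k=\|\theta_0\|+S_k+1$. For $k_*\le k\le t$, identity (3.3) implies $\|J_k^+Q_{x_k}\|\le\|x_k\|$. Hence, by (A.8),

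$$\lambda_k\|J_k^+y\|\le\|x_k\|+\|g_k\|/\sigma\le X_k.$$

It follows that $X_{k+1}\le X_k\lambda_{k+1}/\lambda_k$, and so

$$\|x_{t+1}\|\le X_{t+1}\le X_{k_*}/\lambda_*\le M.$$

This closes the induction.

By (A.2) and (A.5), the sequence $x_t$ has finite length. Since $z_t\to0$ and $x_t-\omega_t\to0$, both $\theta_t$ and $\omega_t$ converge to its limit. Finally, $\|Q_{\theta_t}-\lambda_ty\|\le\|g_t\|+L\|z_t\|\le C\epsilon_t$, which is (4.1). $\square$

### A.2 Proof of Theorem 4.2

*Proof.* The set $\Sigma$ is null by Sard's theorem (§B). The exceptional rewards form its image under the Lipschitz map $y\mapsto y-\mathcal T_0y$, so they also form a null set.

Choose one $Y$ for all $y\in\mathcal K$. We claim that a single $\sigma>0$ satisfies (A.1) for all these $y$. If not, there are $\theta_j\in B(0,M)$, $y_j\in\mathcal K$ and $l_j\in[\lambda_*,1]$ such that

$$\|Q_{\theta_j}-l_jy_j\|\to0,\qquad\sigma_{\min}(J(\theta_j))\to0.$$

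A convergent subsequence gives $ly\in\Sigma$ for some $l>0$ and $y\in\mathcal K$, contradicting (3.2). Proposition A.1 now applies. $\square$

### A.3 Proof of Theorem 4.3

*Proof.* The vector field in (4.2) is locally Lipschitz on the open set where $J$ has rank $n$. Along its maximal solution, $Q_{\vartheta(\lambda)}=\lambda y$. In $B(\theta_0,r)$ the speed is at most $2Y/\sigma_0$, so the solution stays in this ball up to time $\lambda_*$.

For $\lambda>0$, identity (3.3) gives $\|\vartheta'\|\le\|\vartheta\|/\lambda$, so $\|\vartheta\|/\lambda$ is nonincreasing. If the maximal time were finite, $\vartheta$ would therefore converge at that time. By (3.2), the Jacobian at the limit would have rank $n$, and the solution would extend. Thus the solution is global. The same bounds show that $\vartheta([0,1])\subset\mathcal G_\sigma$.

(i). The field $J^+y$ is bounded and Lipschitz on $\mathcal G_\sigma$. By (A.8) and the discrete Gronwall inequality,

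$$\max_{t\le N}\|x_t-\vartheta(t/N)\|\le e^C\,o(1).$$

For $t\ge N$ we have $\Delta_t=0$, so (A.8) also gives $x_t=x_N+o(1)$. The claim follows.

(ii). Write $\vartheta=(u,\lambda w)$ for $\lambda>0$. By (3.3), $\vartheta'=(u',w+\lambda w')$ is an orthogonal projection of $(0,w)$. It is therefore orthogonal to $\vartheta'-(0,w)=(u',\lambda w')$, which gives

$$\frac d{d\lambda}\|w\|^2=-\frac2\lambda\|u'\|^2-2\lambda\|w'\|^2.$$

Here $w(0+)=\Phi(u_0)^+y$ and $w(1)=v^*$. Integrate, and use the Cauchy–Schwarz bound

$$\|u^*-u_0\|^2\le\frac12\int_0^1\frac{\|u'\|^2}\lambda\,d\lambda.$$

(iii). The solution started at $\eta\theta_0$ is $\eta\,\vartheta(\lambda/\eta^q)$. Hence $\theta^*(\eta)=Z(\log(1/\eta))$, where $Z(t)=e^{-t}\vartheta(e^{qt})$. We have $Q_Z=y$, and Euler's identity gives $J(Z)Z=qy$. Thus

$$Z'=-Z+qJ(Z)^+y=-\big(I-J(Z)^+J(Z)\big)Z.$$

It follows that $\frac d{dt}\|Z\|^2=-2\|Z'\|^2$. So $Z$ stays in a compact subset of $\{Q_\theta=y\}$, on which $J$ has rank $n$. The derivative $Z'$ is then uniformly continuous and square integrable, and so tends to zero. Every limit point of $Z$ lies in the row space of its own Jacobian, which is the KKT condition. $\square$

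### A.4 Proof of Theorem 4.4

*Proof.* We apply Proposition A.1 to the enlarged MDP. Its Jacobian contains the block $I_{m+1}\otimes\Phi(u)$. Hence $\sigma_{\min}(J(\theta))\ge\sigma_{\min}(\Phi(u))$, with equality at $\theta_0$.

Set $\sigma=\min\{1,\lambda_*\sigma_0/(2M)\}$. Condition (A.1) holds on $B(\theta_0,r)$ by the choice of $r$. At any other point of $\mathcal G_\sigma$, the matrix $W=[v^{(1)},\ldots,v^{(m)}]$ satisfies

$$\|W\|\le M,\qquad\|\Phi(u)W-\lambda\Phi(u_0)\|\le\sigma\quad\text{for some }\lambda\ge\lambda_*.$$

Therefore

$$M\,\sigma_{\min}(\Phi(u))\ge\sigma_{\min}(\Phi(u)W)\ge\lambda_*\sigma_0-\sigma\ge\lambda_*\sigma_0/2,$$

which proves (A.1).

By the chain rule and the fixed depth, the network and its first two derivatives are bounded on $B(0,\varrho)$ by a polynomial in $n,d,\varrho$. We may take $r=\min\{1,\sigma_0/(2L_0)\}$, where $L_0$ is this bound for $\varrho=\|u_0\|+1$. We may also take $Y=1+\sqrt n\,\|R\|_\infty/(1-\gamma)+\|\Phi(u_0)\|_F$. Then $1/r$, $1/\lambda_*$, $M$, $L$ and $1/\sigma$ are, in turn, polynomially bounded in the stated quantities, and so is $\Gamma$. The sample bound follows from (4.1) at $t=N$. $\square$

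### A.5 Proof of Theorem 4.5

*Proof.* Let $\varsigma(\theta)=\min_{J\in\mathcal J(\theta)}\sigma_{\min}(J)$, which is lower semicontinuous and semialgebraic. Define

$$\Sigma'=\big\{\lim_jQ_{\theta_j}:(1+\|\theta_j\|)\,\varsigma(\theta_j)\to0\big\}.$$

Scaling $v$ by a fixed positive number changes $\varsigma$ and $1+\|\theta\|$ by bounded factors, so $\Sigma'$ is a cone.

**Step 1. The cone is null.** This is a nonsmooth form of the theorem of Kurdyka et al. (2000). For $\ell\ge1$ and $\eta>0$, put

$$A_{\ell,\eta}=\{Q_\theta:\|\theta\|\le\ell,\ \varsigma(\theta)\le\eta/\ell\},$$

and fix a cube $U\subset\mathbb R^n$. For $w\in A_{\ell,\eta}$, choose witnesses $\theta(w)$ and $J(w)\in\mathcal J(\theta(w))$ semialgebraically in $(w,\ell,\eta)$.

The chain rule (B.1) along coordinate lines gives $J(w)\,\partial_w\theta(w)=I$ almost everywhere. Hence $\|\partial_w\theta\|\ge\ell/\eta$ almost everywhere. On each coordinate line, each coordinate of $\theta(w)$ is bounded by $\ell$ and has a uniformly bounded number of monotone pieces. Fubini's theorem gives $\int_{A_{\ell,\eta}\cap U}\|\partial_w\theta\|\le C\ell$, and therefore

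$$\operatorname{vol}(A_{\ell,\eta}\cap U)\le C\eta.$$

Here $C$ depends only on the network and $U$. By the tube bound in §B, the points of $U$ within distance $\varepsilon\le1$ of $A_{\ell,\eta}$ have volume at most $C(\eta+\varepsilon)$.

If $w\in\Sigma'$, then $\liminf_{\ell\to\infty}\operatorname{dist}(w,A_{\ell,\eta})=0$. Indeed, either its defining sequence has a limit point, at which $\varsigma=0$, or we may take $\ell=\|\theta_j\|$. The distance is semialgebraic in $\ell$, so it tends to zero. Fatou's lemma gives $\operatorname{vol}(\Sigma'\cap U)\le C(\eta+\varepsilon)$, and so $\Sigma'$ is null. As in §A.2, we have $y\notin\Sigma'$ for almost every reward. Fix such a reward.

**Step 2. The mean dynamics.** Let phase $k$ start at $\theta^{k-1}$ and follow, for time $\Lambda$, any solution of

$$\dot\theta\in-\mathcal J(\theta)^\top De,\qquad e=Q_\theta-\mathcal T_{k/K}Q_{\theta^{k-1}}. \tag{A.9}$$

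By (B.1), almost everywhere,

$$\frac d{dt}\frac12\|e\|_\rho^2=-\|\dot\theta\|^2,\qquad\|\dot\theta\|\ge\sqrt{\rho_{\min}}\,\varsigma(\theta)\|e\|_\rho. \tag{A.10}$$

Thus $\|e\|_\rho$ is nonincreasing within a phase, and its initial value bounds $\sqrt{\rho_{\min}}\int\varsigma\|\dot\theta\|$.

We show by induction that every phase ends with $\|e\|_\infty\le1/K$. As long as this holds, the errors $E_k=\|Q_{\theta^k}-(k/K)y\|_\infty$ satisfy $E_k\le\gamma E_{k-1}+(Y+1)/K$. Hence $E_k\le C_1/K$, where $C_1=(Y+1)/(1-\gamma)$. In each phase up to and including the current one, we then have

$$\|e\|_\rho\le\frac{C_2}K,\qquad\Big\|Q_\theta-\frac kKy\Big\|\le\frac{C_2}K,\qquad\int_{\text{phase }k}\varsigma\|\dot\theta\|\le\frac{C_2}K, \tag{A.11}$$

where $C_2$ depends only on $n$, $Y$, $\gamma$ and $\rho_{\min}$.

Choose $r$ such that $\varsigma\ge\varsigma(\theta_0)/2$ on $B(\theta_0,r)$, and let $\lambda_*=\min\{1/2,\ r\varsigma(\theta_0)/(4C_2)\}$. By (A.11), the phases with $k\le\lambda_*K$ stay in this ball.

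The compact segment $\{\lambda y:\lambda_*\le\lambda\le1\}$ misses $\Sigma'$. So there is $\sigma>0$ such that $(1+\|\theta\|)\varsigma(\theta)\ge\sigma$ whenever $Q_\theta$ is within $\sigma$ of the segment. If $K\ge C_2/\sigma$, then (A.11) shows that $\log(1+\|\theta\|)$ grows by at most $C_2/\sigma$ over all later phases together.

Consequently $\|\theta\|\le M'$ and $\varsigma(\theta)\ge\underline\varsigma>0$, with constants independent of $K$ and $\Lambda$. By (A.10), the current phase ends with

$$\|e\|_\infty\le\frac{C_2}{K\sqrt{\rho_{\min}}}\exp(-\rho_{\min}\underline\varsigma^2\Lambda)\le\frac1K$$

once $\Lambda$ exceeds a constant $\Lambda_0$. This closes the induction and gives $E_K\le C_1/K$.

**Step 3. The stochastic algorithm.** Fix $K$ and $\Lambda$, and stop Algorithm 2 when it leaves $B(0,M'+1)$. By Doob's inequality, the largest partial sum of its stepsize-weighted noise is $O(\sqrt\beta)$ in $L^2$. Call a run a failure if it is stopped or ends with error greater than $2C_1/K$.

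If the failure probability did not tend to zero, there would be failing runs along which both $\beta$ and the largest noise sum tend to zero. By the Arzelà–Ascoli theorem, a subsequence of their linear interpolations converges uniformly. Since $\mathcal J$ has a closed graph and convex values, the limit solves (A.9), phase by phase, up to the limiting stopping time. By Step 2 it stays in $B(0,M')$, so all but finitely many runs in the subsequence are never stopped. The limit then ends with error at most $C_1/K$, which is a contradiction. $\square$

## B Background Results

**Sard's theorem.** The critical values of a $C^\infty$ map from a manifold to $\mathbb R^n$ form a null set. The same holds for a semialgebraic $C^1$ map on $\mathbb R^d$. Indeed, its domain splits into finitely many smooth manifolds on which it is smooth, and each critical point is critical for one of these restrictions.

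**Semialgebraic families** (Bochnak et al., 1998). Semialgebraic families of nonempty sets admit semialgebraic selections. Semialgebraic maps are $C^1$ outside a set of lower dimension. In a semialgebraic family of functions of one variable, the number of continuous monotone pieces is uniformly bounded.

**Tube bound** (Wongkew, 1993). Within a fixed cube, the $\varepsilon$-neighborhood of the zero set of a nonzero polynomial has volume at most $C\varepsilon$ for $\varepsilon\le1$, where $C$ depends only on the cube and the degree. This applies uniformly to the boundaries of the sets in a semialgebraic family, since they lie in such zero sets of bounded degree.

**Backpropagation** (Bolte & Pauwels, 2021). For a ReLU network, the map $\mathcal J$ is semialgebraic and locally bounded, and it has a closed graph. Along every absolutely continuous curve, for almost every $t$,

$$\frac d{dt}Q_{\theta(t)}=J\dot\theta(t)\qquad\text{for all }J\in\mathcal J(\theta(t)). \tag{B.1}$$

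**Rank at initialization.** Consider the analytic network described after Assumption 4.1, with activation $\varphi$. Since $\det(\Phi\Phi^\top)$ is analytic in $u$, it suffices to find one point where it is nonzero. The activation is strictly monotone on some interval, so we can choose weights that feed $n$ distinct scalars $h_i$ to the last hidden layer. The functions $(w,w_0)\mapsto\varphi(wh_i+w_0)$ are linearly independent: differentiating a linear relation repeatedly in $w$ at zero gives a Vandermonde system, because no derivative of $\varphi$ vanishes identically. Hence $n$ suitable choices of $(w,w_0)$ give a feature matrix of rank $n$.
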